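# Central limit theorems for θ-lex weakly dependent random fields on arbitrary sampling sets: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curato, Stelzer and Ströh proved a central limit theorem for centred stationary random fields on $\mathbb Z^m$ with $2+\delta$ moments and θ-lex coefficients of order $h^{-\alpha}$, $\alpha>m(1+1/\delta)$, summed over sets with negligible boundary. We remove the boundary condition and determine exactly how much dependence a sampling scheme tolerates. Fix $\delta>0$, a decay rate, and an array of non-negative, normalized and asymptotically negligible weights on $\mathbb Z^m$ or $\mathbb R^m$. We give an explicit condition on the weights that is necessary and sufficient for all centred, stationary, stochastically continuous fields with these moments and this rate to satisfy a mixed Gaussian central limit theorem. The condition is also sufficient for signed weights. The random variance is measurable with respect to the Pinsker σ-algebra, and it need not be shift invariant. Necessity is shown with mixed moving average fields. We also extend Dedecker's central limit theorem, under his projective criterion alone, to arbitrary finite subsets of $\mathbb Z^m$ whose cardinalities tend to infinity.

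*MSC 2020: primary 60F05, 60G60; secondary 37A35, 60G10, 62M40.*

*Keywords: stationary random fields, θ-lex weak dependence, irregular sampling, Pinsker σ-algebra, mixed moving average fields, ambit fields.*

## 1 Introduction

Spatial data are seldom recorded on a full box. Observations may lie along curves, form clusters, or be spread thinly over a large region. A central limit theorem for such data has to balance the moments of the field, the decay of its dependence and the geometry of the sampling sets.

Curato, Stelzer and Ströh [5] introduced θ-lex weak dependence in order to treat mixed moving average fields (MMAF) and ambit fields. Their coefficient $\theta(h)$ compares one value of a field with its lexicographic past at distance at least $h$. Their main result [5, Theorem 2.9] concerns a centred stationary field on $\mathbb Z^m$ and finite sets $D_n$ with $|D_n|\to\infty$. It states that $|D_n|^{-1/2}\sum_{j\in D_n}X_j$ has a mixed Gaussian limit if

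$$E|X_0|^{2+\delta}<\infty,\qquad \theta(h)=O(h^{-\alpha})\ \text{ with }\alpha>m(1+1/\delta),\qquad \frac{|\partial D_n|}{|D_n|}\to0. \tag{1.1}$$

The proof verifies the projective criterion of Dedecker [6]. The boundary condition is inherited from [6] and appears already in Bolthausen [3].

Irregular sets have been treated under other assumptions. Perera [14] studies subsets of $\mathbb Z^m$ whose pair frequencies converge. Jenish and Prucha [11] allow unevenly spaced sites and require mixing conditions between pairs of sites. Kojevnikov, Marmer and Song [13] give sufficient conditions that trade the decay of dependence against the size of neighbourhoods, again with coefficients for groups of sites. For functions of i.i.d. fields, El Machkouri, Volný and Wu [10] allow arbitrary sets, and Klicnarová, Volný and Wang [12] allow general weights. The assumptions of [10]–[13] make distant products $X_jX_{j+k}$ asymptotically independent. One-point conditions such as those of [5, 6] do not. There the products are handled by the ergodic theorem, which is why the boundary has to be negligible.

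We show that the boundary condition in (1.1) can be dropped, provided that the invariant σ-algebra is replaced by the Pinsker σ-algebra. Some replacement is unavoidable, because an ergodic field can have a non-Gaussian limit along irregular sets. The same extension holds for Dedecker's theorem.

Our main result goes further. For every $\delta>0$, every rate of decay and every design with non-negative weights (Definition 2.2), it decides whether the central limit theorem holds for all fields with these moments and this rate. For sets of dimension $s$, in the sense of Corollary 2.8, the critical exponent is $s(1+1/\delta)$. Every $\alpha>0$ is admissible on sufficiently sparse grids, and we find the exact spacing that is needed. The converse is a statement about the whole class of fields and the given normalization. It does not say that the condition is necessary for an individual field.

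The proof uses the Lindeberg method, as do Rio [15] and Dedecker [6], together with the covariance inequality of Dedecker and Doukhan [7]. Conditional central limit theorems for processes were studied by Dedecker and Merlevède [8]. The additional observation here is that adjoining the Pinsker σ-algebra to the distant lexicographic past does not change the predictor of $X_0$. The entropy facts behind it are classical, see Conze [4] and Rudolph and Weiss [16], and we prove them in the form we need. Björklund [1] has used completely positive entropy to obtain central limit theorems for Fourier transforms of random measures. For strongly mixing processes summed over intervals, optimal conditions go back to Doukhan, Massart and Rio [9].

Section 2 contains the definitions and the limit theorems. Section 3 treats MMAF, including the fields that prove necessity, and Section 4 treats ambit fields. Most proofs are collected in Section 5.

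## 2 Weak dependence, sampling designs and central limit theorems

### 2.1 Notations

The index set $\mathbb T$ is $\mathbb Z^m$ or $\mathbb R^m$, and $\mathbb N=\{1,2,\dots\}$. We write $|t|$ for the maximum norm, $|D|$ for the cardinality of a set and $<$ for the lexicographic order. The boundary $\partial D$ of $D\subset\mathbb Z^m$ consists of the points of $D$ at distance one from $\mathbb Z^m\setminus D$. For $h\in\mathbb N$ and $\Gamma\subset\mathbb T$ put

$$V_t^h=\{s\in\mathbb T: s<t,\ |s-t|\ge h\},\qquad \mathcal F_\Gamma=\sigma(X_s:s\in\Gamma).$$

A stationary field is written as $X_t=X_0\circ T^t$, where $(T^t)_{t\in\mathbb T}$ is a group of measure preserving maps. Every strictly stationary field has this form on its path space. The field $X$ under study is always real-valued, stationary, centred and square integrable. If $\mathbb T=\mathbb R^m$, it is also continuous in probability, and hence in $L^2$.

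For a random variable $Z$ with finitely many values, $\operatorname{Ent}(Z)$ is its Shannon entropy and $Z_B=(Z\circ T^z)_{z\in B}$. For $L\in\mathbb N$ let

$$\operatorname{ent}_L(Z)=\lim_{r\to\infty}r^{-m}\operatorname{Ent}\big(Z_{L\{1,\dots,r\}^m}\big).$$

The *Pinsker σ-algebra* $\Pi$ is generated by all $Z$ with $\operatorname{ent}_1(Z)=0$. This family is closed under forming pairs and under every $T^t$, so $\Pi$ is preserved by the shifts. It contains the σ-algebra $\mathcal I$ of events invariant under all $T^z$, $z\in\mathbb Z^m$. We abbreviate $E[\,\cdot\mid\Pi]$ by $E_\Pi$.

### 2.2 Weak dependence properties and designs

**Definition 2.1.** The θ-lex coefficients of $X$ [5, Definition 2.1] are

$$\theta(h)=\sup\big|\operatorname{Cov}\big(F((X_s)_{s\in\Gamma}),G(X_0)\big)\big|.$$

The supremum runs over finite $\Gamma\subset V_0^h$, measurable $F$ with $|F|\le1$ and bounded 1-Lipschitz $G$.

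A *rate* is a sequence $\vartheta=(\vartheta_h)_{h\in\mathbb N}$ decreasing strictly to zero. For $\delta>0$, the class $\mathcal C(\delta,\vartheta)$ consists of the fields with $E|X_0|^{2+\delta}<\infty$ and $\theta(h)=O(\vartheta_h)$. Throughout,

$$\Delta_h=\vartheta_h-\vartheta_{h+1},\qquad q=1+1/\delta.$$

**Definition 2.2.** A *design* is a sequence of finitely supported real families $a_n=(a_{n,j})_{j\in\mathbb T}$ whose cell masses $\bar a_n(z)=\sum_{j\in z+[0,1)^m}|a_{n,j}|$ satisfy

$$\sup_n\sum_{z\in\mathbb Z^m}\bar a_n(z)^2<\infty,\qquad \max_{z\in\mathbb Z^m}\bar a_n(z)\to0.$$

We put

$$S_n=\sum_j a_{n,j}X_j,\qquad M_{n,j}(h)=\sum_{k:\,|k-j|<h+1}|a_{n,k}|,\qquad N_n(h)=\sum_j|a_{n,j}|M_{n,j}(h).$$

Counting cells and applying the Cauchy–Schwarz inequality gives

$$\lim_{n\to\infty}\sup_jM_{n,j}(h)=0,\qquad \sup_nN_n(h)\le Ch^m,\qquad h\in\mathbb N. \tag{2.1}$$

The main example is $a_n=|D_n|^{-1/2}\mathbf 1_{D_n}$, where $|D_n|\to\infty$ and the number of points of $D_n$ in a unit cube is uniformly bounded. The second requirement is automatic on $\mathbb Z^m$. We call such $(D_n)$ a *sampling sequence*. In this case $N_n(h)$ is the mean number of sampling sites at distance less than $h+1$ from a sampling site.

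**Definition 2.3.** Let $\hat\sigma^2_{n,H}=\sum_{|j-k|<H}a_{n,j}a_{n,k}X_jX_k$. The field $X$ satisfies the *conditional CLT* along the design if there is a uniformly integrable sequence of $\Pi$-measurable variables $\sigma_n^2\ge0$ such that

$$\big\|E_\Pi e^{\mathrm iuS_n}-e^{-u^2\sigma_n^2/2}\big\|_1\to0\quad\text{for all }u\in\mathbb R, \tag{2.2}$$

$$\lim_{H\to\infty}\limsup_{n\to\infty}\|\hat\sigma^2_{n,H}-\sigma_n^2\|_1=0. \tag{2.3}$$

In that case $(S_n)$ is tight. Along any subsequence on which $\sigma_n$ converges in law to some $\sigma$, (2.2) shows that $(S_n,\sigma_n)$ converges in law to $(\varepsilon\sigma,\sigma)$, where $\varepsilon$ is standard normal and independent of $\sigma$. In particular, all limit laws of $(S_n)$ are symmetric.

### 2.3 Central limit theorems along arbitrary designs

The criterion involves only the weights, $\delta$ and $\vartheta$. Define

$$G_{n,h}(x)=\sum_j|a_{n,j}|\min\{1,xM_{n,j}(h)\},\qquad K_n(\lambda)=\sum_{h\ge1}\Delta_h\sup_{x\ge0}\big\{G_{n,h}(x)-\lambda x^{1+\delta}\big\},$$

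and consider the condition

$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}K_n(\lambda)=0. \tag{K}$$

**Theorem 2.4.** *Fix $\delta>0$, a rate $\vartheta$ and a design.*

*(i) If (K) holds, then every $X\in\mathcal C(\delta,\vartheta)$ satisfies the conditional CLT.*

*(ii) Suppose that the weights are non-negative and (K) fails. Then there are an MMAF in $\mathcal C(\delta,\vartheta)$ and a subsequence of $(S_n)$ of which no further subsequence converges to a symmetric law.*

*(iii) If moreover $\vartheta_h=h^{-\alpha}$ with $\alpha>0$ in (ii), then the MMAF can be chosen so that $(S_n)$ is not tight.*

*Proof.* See Section 5.1 for (i) and Section 5.2 for (ii) and (iii). ∎

For non-negative weights, (K) is therefore equivalent to the central limit theorem for the whole class. For power rates it is also equivalent to mere tightness for the whole class.

Part (i) comes from a projective theorem that needs only second moments. For $h,H\in\mathbb N$ and $s\in V_0^1$ let

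$$\gamma(h)=\big\|E[X_0\mid\mathcal F_{V_0^h}]\big\|_1,\qquad \beta_s=\big\|X_sE[X_0\mid\mathcal F_{V_0^{\lfloor|s|\rfloor}}]\big\|_1,$$

$$\tau_{n,j}(H)=\inf_{R\in\mathbb N,\,R\ge H}\Big\{\gamma(R)+\sum_{k\in V_j^H\setminus V_j^R}|a_{n,k}|\beta_{k-j}\Big\},\qquad \tau_n(H)=\sum_j|a_{n,j}|\tau_{n,j}(H).$$

Each site has its own radius $R$, beyond which covariances are no longer summed.

**Theorem 2.5.** *Fix a design.*

*(i) If $\lim_H\limsup_n\tau_n(H)=0$, then $X$ satisfies the conditional CLT.*

*(ii) If $\gamma(h)\to0$ and*

$$\lim_{H\to\infty}\limsup_{n\to\infty}\sum_j\sum_{k\in V_j^H}|a_{n,j}a_{n,k}|\beta_{k-j}=0, \tag{2.4}$$

*then the conditional CLT holds with $\sigma_n^2=E_\Pi S_n^2$.*

*(iii) If $\mathbb T=\mathbb Z^m$ and Dedecker's criterion $\sum_{s\in V_0^1}\beta_s<\infty$ holds, then (ii) applies to every design.*

*Proof.* See Section 5.1. ∎

We call $X$ *mixing* if $\operatorname{Cov}(Y,Y\circ T^z)\to0$ as $|z|\to\infty$ in $\mathbb Z^m$, for every bounded $\sigma(X)$-measurable $Y$. This is the ergodic-theoretic notion and involves no rate.

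**Proposition 2.6.** *Suppose that $X$ satisfies the conditional CLT.*

*(i) If $X$ is mixing, then $\sigma_n^2$ can be taken non-random.*

*(ii) If the design comes from a sampling sequence $D_n\subset\mathbb Z^m$ with $|\partial D_n|/|D_n|\to0$, then $\sigma_n^2$ converges to $\sigma^2=\lim_H\sum_{k\in\mathbb Z^m,\,|k|<H}E[X_0X_k\mid\mathcal I]$. Both limits exist in $L^1$.*

*(iii) If $\lim_{\epsilon\downarrow0}\limsup_nP(\sigma_n^2\le\epsilon)=0$ and $H_n\to\infty$ slowly enough, then $S_n/|\hat\sigma^2_{n,H_n}|^{1/2}$ converges in law to $N(0,1)$.*

*Proof.* See Section 5.1. ∎

**Example 2.7.** Let $m=2$. Take independent fair signs $\zeta_{r,s}$ and fair bits $U_r\in\{0,1\}$, and set

$$X_{(r,s)}=\zeta_{r,\lfloor(s+U_r)/2\rfloor}.$$

This field is stationary and bounded, and $\theta(2)=0$. Its rows are i.i.d., so it is ergodic and $\bigcap_{t,h}\mathcal F_{V_t^h}$ is trivial. Let $D_n=\{(0,s):0\le s<4n,\ s\equiv0\text{ or }1\bmod4\}$. Given $U_0=0$, the sum over $D_n$ counts $n$ signs twice. Given $U_0=1$, it counts $2n$ distinct signs. The limit law of $S_n$ is thus $\frac12N(0,2)+\frac12N(0,1)$. Hence neither $\mathcal I$ nor the remote past can replace $\Pi$.

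### 2.4 Explicit conditions

**Corollary 2.8.** *Let $0<s\le m$ and $\delta>0$, and fix a design.*

*(i) Suppose that $\sup_nN_n(h)\le Ch^s$ for all $h$, which always holds for $s=m$. If $E|X_0|^{2+\delta}<\infty$ and $\sum_hh^{sq-1}\theta(h)<\infty$, then the conditional CLT holds with $\sigma_n^2=E_\Pi S_n^2$.*

*(ii) Suppose that the weights are non-negative and $\liminf_nN_n(h)\ge ch^s$ for some $c>0$ and all $h$. If $\sum_hh^{sq-1}\vartheta_h=\infty$, then for some MMAF in $\mathcal C(\delta,\vartheta)$ no subsequence of $(S_n)$ is tight.*

*Proof.* See Section 5.3. ∎

Part (i) with $s=m$ removes the boundary condition from (1.1). Together with Proposition 2.6(ii), it contains the limit theorem [5, Theorem 2.9]. For sets with negligible boundary, the sufficiency of the summability condition is already implicit in [5, Lemma 5.3]. For these sets $N_n(h)\to(2h+1)^m$, so part (ii) shows that it cannot be weakened. For the boundaries of cubes in dimension $m\ge2$, both parts apply with $s=m-1$.

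**Corollary 2.9.** *Let $\vartheta_h=h^{-\alpha}$ with $\alpha>0$, and let $(D_n)$ be a sampling sequence. Then (K) holds if*

$$\sup_n\sum_{h\le|D_n|^{1/(2\alpha)}}h^{-\alpha-1}N_n(h)^{1+1/\delta}<\infty. \tag{2.5}$$

*Suppose in addition that, for some $c>0$ and all $n,h$, every point of $D_n$ has at least $cN_n(h)$ points of $D_n$ at distance less than $h+1$. Then (K) is equivalent to (2.5).*

*Proof.* See Section 5.3. ∎

**Example 2.10.** Let $D_n=\ell_n\{1,\dots,n\}^m$ be a grid with spacing $\ell_n\in\mathbb N$. The additional assumption of Corollary 2.9 holds, and $N_n(h)$ is of order $\min\{n,1+h/\ell_n\}^m$. Evaluating (2.5) shows that the central limit theorem holds for all fields with $2+\delta$ moments and $\theta(h)=O(h^{-\alpha})$ exactly in the following cases:

- $\alpha>mq$, with any spacing;
- $\alpha=mq$ and $\liminf_n\ell_n(\log n)^{-1/\alpha}>0$;
- $\alpha<mq$ and $\liminf_n\ell_n\,n^{-(m/\alpha-1/q)/2}>0$.

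## 3 Mixed moving average fields

### 3.1 Sample means of MMAF

Let $\Lambda$ be a centred Lévy basis with finite variance on $S\times\mathbb R^m$. We take it homogeneous and factorisable with mixing law $\pi$, as in [5, Section 3.1]. For $f\in L^2(\pi\otimes ds)$ consider the MMAF

$$X_t=\int_S\int_{\mathbb R^m}f(A,t-s)\,\Lambda(dA,ds). \tag{3.1}$$

**Proposition 3.1.** *The field (3.1) is $L^2$-continuous and mixing. If it belongs to $\mathcal C(\delta,\vartheta)$ and (K) holds, it satisfies the conditional CLT with non-random $\sigma_n^2$.*

*Proof.* Continuity follows from the $L^2$ isometry and the continuity of translations. Restricting $f$ to $S\times[-r,r]^m$ gives a finitely dependent field. As $r\to\infty$, it tends to $X_t$ in $L^2$, uniformly in $t$. Hence $\operatorname{Cov}(Y,Y\circ T^z)\to0$ when $Y$ is a bounded Lipschitz function of finitely many coordinates. Such $Y$ are dense in $L^2(\sigma(X))$, so $X$ is mixing. Now apply Theorem 2.4(i) and Proposition 2.6(i). ∎

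### 3.2 Extremal MMAF

For a non-negative sequence $b=(b_h)_{h\in\mathbb N}$ put

$$\|b\|=\Big(\sum_h\Delta_hb_h^{1+\delta}\Big)^{1/(1+\delta)},\qquad \Phi_n(b)=\sum_h\Delta_hG_{n,h}(b_h).$$

The map $\Phi_n$ is non-decreasing and concave, and $\Phi_n(0)=0$.

Suppose that $b_h\ge1$ for all $h$ and $\|b\|<\infty$. Let $X^b$ be the field (3.1) with $S=\mathbb N$ and kernel

$$f(h,s)=b_h\mathbf 1_{[0,h+1)^m}(s),$$

where $\Lambda$ is the compensated Poisson measure with intensity $\Delta_hb_h^{-1}(h+1)^{-m}\,ds$ on $\{h\}\times\mathbb R^m$. These intensities are summable in $h$, and normalizing them gives $\pi$.

**Proposition 3.2.** *The field $X^b$ belongs to $\mathcal C(\delta,\vartheta)$. For a design with non-negative weights, its sums $S_n$ have the following properties.*

*(i) If $(S_n)$ is tight, then $\sup_n\Phi_n(b)<\infty$.*

*(ii) If $S_n$ converges to a symmetric law, then $\lim_{u\downarrow0}\limsup_n\Phi_n(ub)=0$.*

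*Proof.* See Section 5.2. ∎

**Remark 3.3.** The fields $X^b$ are influenced MMAF in the sense of [5, Definition 3.8], with an orthant as sphere of influence. For such fields, [5, Theorem 3.14] states a central limit theorem with exponent $\alpha>m$. Its proof uses the decay of the $L^2$ tail of the kernel, which is an upper bound for $\theta(h)$ up to a constant. By Corollary 2.8(ii), that theorem has to be read with this upper bound in place of $\theta(h)$.

## 4 Ambit fields

Consider an ambit field

$$X_t=\int_{\mathbb R^m}l(t-s)\,\varsigma_s\,\Lambda(ds), \tag{4.1}$$

where time is one of the $m$ coordinates and the ambit set is absorbed into $l\in L^2(\mathbb R^m)$. The basis $\Lambda$ is homogeneous and centred, with finite variance. The volatility $\varsigma$ is predictable, stationary, square integrable and independent of $\Lambda$. We assume that $\varsigma$ is either finitely dependent, or an MMAF with kernel in $L^1\cap L^2$ driven by a basis with finite variance. Bounds on $\theta(h)$ for such models are given in [5, Propositions 4.4 and 4.5]. The ergodicity of ambit fields with random volatility is left open in [5, Remark 4.9].

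**Proposition 4.1.** *Under these assumptions, the conclusions of Proposition 3.1 hold for the field (4.1).*

*Proof.* Truncate $l$, and the kernel of $\varsigma$ if there is one, to $[-r,r]^m$. The resulting field is finitely dependent. By the isometry, its $L^2$ distance from $X_t$ is at most a constant times

$$\|l-l^{(r)}\|_2\|\varsigma_0\|_2+\|l\|_2\|\varsigma_0-\varsigma_0^{(r)}\|_2,$$

which tends to zero. The rest of the proof of Proposition 3.1 applies unchanged. ∎

## 5 Proofs

### 5.1 Proofs of Section 2.3

For a finite-valued variable $Y$ let $Y_L^-=\sigma(Y\circ T^z:z\in L\mathbb Z^m,\ z<0)$. Parts (a) and (b) of the first lemma are classical, compare [4, 16].

**Lemma 5.1.** *Let $Y$ be finite-valued and $L,h\in\mathbb N$.*

*(a) $Y$ and $\Pi$ are conditionally independent given $Y_L^-$.*

*(b) $E[Y\mid Y^-_{r!}]\to E_\Pi Y$ in $L^1$ as $r\to\infty$.*

*(c) $E[X_t\mid\mathcal F_{V_t^h}\vee\Pi]=E[X_t\mid\mathcal F_{V_t^h}]$ for all $t\in\mathbb T$.*

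*Proof.* (a) Let $Z$ be finite-valued and $B=L\{1,\dots,r\}^m$. The chain rule in lexicographic order gives

$$r^m\operatorname{Ent}(Y\mid Y_L^-)\le\operatorname{Ent}(Y_B)\le\operatorname{Ent}(Z_B)+\sum_{z\in B}\operatorname{Ent}\big(Y\circ T^z\mid Y_{\{y\in B:\,y<z\}},Z\circ T^z\big).$$

For a fixed finite set $F\subset\{y\in L\mathbb Z^m:y<0\}$, all but $o(r^m)$ terms of the sum are at most $\operatorname{Ent}(Y\mid Y_F,Z)$. Letting $r\to\infty$ and then enlarging $F$, we obtain

$$\operatorname{Ent}(Y\mid Y_L^-)\le\operatorname{ent}_L(Y)\le\operatorname{ent}_L(Z)+\operatorname{Ent}\big(Y\mid Y_L^-\vee\sigma(Z)\big). \tag{5.1}$$

A constant $Z$ shows that the first inequality is an equality. If $\operatorname{ent}_1(Z)=0$, then $\operatorname{ent}_L(Z)\le L^m\operatorname{ent}_1(Z)=0$. In that case (5.1) says that the conditional mutual information of $Y$ and $Z$ given $Y_L^-$ vanishes, so they are conditionally independent. The events determined by such $Z$ form an algebra generating $\Pi$, which proves (a).

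(b) The σ-algebras $Y^-_{r!}$ decrease. Let $Z$ be the indicator of an event in their intersection. Put $W=(Y,Z)$, $L=r!$ and $B=\{1,\dots,L\}^m$. Then $Z_B$ is a function of $W_B$, and it is also measurable with respect to $(W_B)_L^-$. Hence

$$L^m\operatorname{ent}_1(W)=\operatorname{ent}_L(W_B)=\operatorname{Ent}\big(W_B\mid(W_B)^-_L\big)\le\operatorname{Ent}(W_B)-\operatorname{Ent}(Z_B).$$

Dividing by $L^m$ and letting $r\to\infty$ gives $\operatorname{ent}_1(Z)=0$. The limit of the reverse martingale $E[Y\mid Y^-_{r!}]$ is therefore $\Pi$-measurable. By (a), each of its terms has conditional expectation $E_\Pi Y$ given $\Pi$. So the limit is $E_\Pi Y$.

(c) Since the shifts preserve $\Pi$, we may take $t=0$. Let $U$ be a finite-valued function of $X_0$. Let $W$ be a finite-valued function of $(X_s)_{s\in\Gamma}$, where $\Gamma\subset V_0^h$ is finite. Put $Y=(U,W)$ and choose $L\ge h+\max_{s\in\Gamma}|s|$.

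If $z\in L\mathbb Z^m$ and $z<0$, then $z+(\Gamma\cup\{0\})\subset V_0^h$. Thus $\mathcal G=Y_L^-\vee\sigma(W)$ satisfies

$$\sigma(W)\subset\mathcal G\subset\mathcal F_{V_0^h},$$

and (a) yields $E[U\mid\mathcal G\vee\Pi]=E[U\mid\mathcal G]$. The σ-algebras $\sigma(W)$ form an increasing net generating $\mathcal F_{V_0^h}$. By the two inclusions, the two sides converge in $L^2$ along this net to $E[U\mid\mathcal F_{V_0^h}\vee\Pi]$ and $E[U\mid\mathcal F_{V_0^h}]$. Finally let $U\to X_0$ in $L^2$. ∎

From now on we often omit the index $n$. Put $\xi_j=a_jX_j$ and $Z_{jk}=X_jX_k-E_\Pi[X_jX_k]$. The families $(X_jX_k)$ and $(Z_{jk})$ are uniformly integrable, since $2|X_jX_k|\le X_j^2+X_k^2$. The next lemma takes the place of the ergodic theorem.

**Lemma 5.2.** *For every design and every $H\in\mathbb N$,*

$$\sup\Big\|\sum_{|j-k|<H}\omega_{jk}a_ja_kZ_{jk}\Big\|_1\to0\qquad(n\to\infty),$$

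*where the supremum is over all complex $\Pi$-measurable $\omega_{jk}$ with $|\omega_{jk}|\le1$.*

*Proof.* Let $\epsilon>0$. The set $\{X_sX_t:s,t\in\mathbb T,\ s\in[0,1]^m,\ |t-s|\le H\}$ is compact in $L^1$. It therefore has an $\epsilon$-net of finite-valued $\sigma(X)$-measurable variables $Y^1,\dots,Y^p$. By Lemma 5.1(b), there is $L$ such that each

$$W^l=Y^l-E[Y^l\mid(Y^l)^-_L]$$

is within $\epsilon$ of $Y^l-E_\Pi Y^l$ in $L^1$.

If $j\in z+[0,1)^m$ and $|j-k|<H$, then $Z_{jk}$ is within $3\epsilon$ of some $W^l\circ T^z$. Up to an $L^1$ error $3\epsilon N_n(H)$, the sum in the lemma is thus

$$\sum_{l=1}^p\sum_{z\in\mathbb Z^m}c_{l,z}\,W^l\circ T^z,\qquad |c_{l,z}|\le\bar a_n(z)\sup_jM_{n,j}(H),$$

with $\Pi$-measurable coefficients. By Lemma 5.1(a), $E[W^l\mid(Y^l)_L^-\vee\Pi]=0$. Moreover, $W^l\circ T^z$ is $(Y^l)^-_L$-measurable for $z<0$ in $L\mathbb Z^m$. For fixed $l$, the terms with $z$ in one residue class modulo $L$ are therefore orthogonal. Consequently

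$$\Big\|\sum_zc_{l,z}W^l\circ T^z\Big\|_2^2\le L^m\|W^l\|_\infty^2\,\sup_jM_{n,j}(H)^2\sum_z\bar a_n(z)^2,$$

which tends to zero by (2.1). Let $\epsilon\to0$. ∎

**Lemma 5.3.** *For $k\in V_j^1$ we have $\|E_\Pi[X_jX_k]\|_1\le\beta_{k-j}$. Moreover, let $f:\mathbb R\to\mathbb C$ be bounded by 1 and $A$-Lipschitz, with $A\ge1$. Then, for every $I\subset V_j^H$,*

$$\Big\|E_\Pi\Big[X_jf\Big(\sum_{k\in I}\xi_k\Big)\Big]\Big\|_1\le A\,\tau_{n,j}(H).$$

*Proof.* Suppose that $X_j$ is multiplied by a square integrable $\mathcal F_{V_j^h}$-measurable factor. By Lemma 5.1(c), it can then be replaced under $E_\Pi$ by $E[X_j\mid\mathcal F_{V_j^h}]$. This gives the first bound.

For the second, put $f_h=f(\sum_{k\in I\cap V_j^h}\xi_k)$ and write

$$f_H=f_R+\sum_{H\le h<R}(f_h-f_{h+1}).$$

The first term contributes at most $\gamma(R)$. The difference $f_h-f_{h+1}$ is $\mathcal F_{V_j^h}$-measurable and bounded by $A\sum_{k\in V_j^h\setminus V_j^{h+1}}|\xi_k|$. It contributes at most $A\sum_{k\in V_j^h\setminus V_j^{h+1}}|a_k|\beta_{k-j}$. Sum over $h$ and take the infimum over $R$. ∎

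**Proof of Theorem 2.5.** (i) Define

$$U_j=\sum_{k<j}\xi_k,\qquad U_j^H=\sum_{k\in V_j^H}\xi_k,\qquad w_j^H=\xi_j^2+2\xi_j(U_j-U_j^H).$$

Then $\sum_jw_j^H=\hat\sigma^2_{n,H}$. Fix $u\in\mathbb R$ and write $e(x)=e^{\mathrm iux}$.

*Step 1: the variance increments.* Fix $H'\in\mathbb N$. We claim that for large $n$, all $j$ and all $H\le H'$,

$$\sum_{k\in V_j^H\setminus V_j^{H'}}|a_k|\beta_{k-j}\le\tau_{n,j}(H). \tag{5.2}$$

It suffices to show, for each $R<H'$, that the terms with $k\in V_j^R\setminus V_j^{H'}$ add up to at most $\gamma(R)$. If $\gamma(R)=0$, these terms vanish. If $\gamma(R)>0$, we use that their sum is at most $\|X_0\|_2^2M_{n,j}(H')$, which tends to zero uniformly in $j$.

Hence there are integers $H'_n\to\infty$ such that (5.2) holds with $H'=H'_n$. Put $v_j=E_\Pi w_j^{H'_n}$. By Lemma 5.3,

$$\sum_j\|v_j-E_\Pi w_j^H\|_1\le2\tau_n(H),\qquad H\le H'_n. \tag{5.3}$$

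For fixed $H$ and $A>0$,

$$|E_\Pi w_j^H|\le2A|a_j|M_{n,j}(H)+2\sum_{k:\,|k-j|<H}|a_ja_k|\,E_\Pi(|X_jX_k|-A)^+.$$

By (2.1), the first terms on the right have a bounded sum over $j$, and their maximum tends to zero. The sum over $j$ of the second terms tends to zero in $L^1$ as $A\to\infty$, uniformly in $n$. Together with (5.3), this shows that

$$\sum_j|v_j|\ \text{ is uniformly integrable},\qquad \max_j|v_j|\to0\ \text{ in }L^1. \tag{5.4}$$

*Step 2: centring the quadratic terms.* Fix $H$ so large that $\sup_n\tau_n(H)<\infty$, and put $\tilde w_j=w_j^H-E_\Pi w_j^H$. We show that

$$\sum_j\big\|E_\Pi[e(U_j)\tilde w_j]\big\|_1\to0. \tag{5.5}$$

The function $\phi(x)=\sqrt{1+x^2}-1$ satisfies $|\phi'|\le1$ and $|\phi''|\le1$. Given a set $I$, add the variables $\xi_j$, $j\in I$, in lexicographic order and use

$$\phi(x+y)-\phi(x)\le y\phi'(x)+y^2/2.$$

In the argument of $\phi'$, remove the sites at distance less than $H$ from $j$ by the Lipschitz bound. Apply Lemma 5.3 to what remains. This gives

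$$E\phi\Big(\sum_{j\in I}\xi_j\Big)\le\sum_{j\in I}\mu_j,\qquad \mu_j=|a_j|\big(\tau_{n,j}(H)+\|X_0\|_2^2M_{n,j}(H)\big).$$

The total $\sum_j\mu_j$ is bounded in $n$.

Given $\eta>0$, group the sites of the support of $a_n$ into blocks according to the value of $\lfloor\eta^{-1}\sum_{k<j}\mu_k\rfloor$. The number of blocks is bounded in $n$. If $j^*$ is the first site in the block of $j$, then $E\phi(U_j-U_{j^*})\le\eta$. So $e(U_j)-e(U_{j^*})$ is bounded and tends to zero in probability as $\eta\to0$, uniformly in $n$ and $j$.

Now $\tilde w_j$ is a sum of terms $a_ja_kZ_{jk}$, $|k-j|<H$, with coefficients at most 2, and the $Z_{jk}$ are uniformly integrable. Replacing $e(U_j)$ by $e(U_{j^*})$ in (5.5) therefore causes an error that tends to zero with $\eta$, uniformly in $n$.

Choose $\Pi$-measurable $\omega_j$ of modulus one with $\omega_jE_\Pi[e(U_{j^*})\tilde w_j]\ge0$. For a block $B$ with first site $j^*$,

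$$\sum_{j\in B}\big\|E_\Pi[e(U_{j^*})\tilde w_j]\big\|_1=E\Big[e(U_{j^*})\sum_{j\in B}\omega_j\tilde w_j\Big]\le\Big\|\sum_{j\in B}\omega_j\tilde w_j\Big\|_1.$$

By Lemma 5.2, this tends to zero uniformly in $B$. Letting $n\to\infty$ and then $\eta\to0$ proves (5.5).

*Step 3: the Lindeberg expansion.* With $d_j=U_j-U_j^H$ we have the identity

$$e(U_j+\xi_j)-e(U_j)=\mathrm iu\,\xi_je(U_j^H)-\tfrac{u^2}2w_j^He(U_j)+\rho_j, \tag{5.6}$$

where

$$\rho_j=e(U_j)\Big(e(\xi_j)-1-\mathrm iu\xi_j+\tfrac{u^2}2\xi_j^2\Big)+\mathrm iu\,\xi_je(U_j)\big(1-e(-d_j)-\mathrm iud_j\big).$$

Put $W_j=\sum_{|k-j|<H}|\xi_k|$. Then $|\rho_j|\le C_u|\xi_j|W_j\min\{1,W_j\}$, and $\sup_jEW_j\to0$ by (2.1). By uniform integrability,

$$\sum_jE|\rho_j|\le C_uN_n(H)\sup_{j,k}E\big[|X_jX_k|\min\{1,W_j\}\big]\to0.$$

Define $r_j$ by

$$E_\Pi e(U_j+\xi_j)=\big(1-\tfrac{u^2}2v_j\big)E_\Pi e(U_j)+r_j. \tag{5.7}$$

Apply $E_\Pi$ to (5.6). Use Lemma 5.3 for the linear term, and (5.5) and (5.3) for the quadratic term. For all large $H$ we get

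$$\limsup_n\sum_j\|r_j\|_1\le(|u|+2u^2)\limsup_n\tau_n(H).$$

The $r_j$ do not depend on $H$, so $\sum_j\|r_j\|_1\to0$.

*Step 4: conclusion.* Iterating (5.7) over the support of $a_n$ gives

$$\Big|E_\Pi e(S_n)-\prod_j\big(1-\tfrac{u^2}2v_j\big)\Big|\le\exp\Big(\tfrac{u^2}2\sum_j|v_j|\Big)\sum_j|r_j|.$$

By (5.4), the right side tends to zero in probability, and so does $\sum_jv_j^2$. Hence

$$E_\Pi e(S_n)-\exp\Big(-\tfrac{u^2}2\sum_jv_j\Big)\to0\quad\text{in probability}.$$

Since $|E_\Pi e(S_n)|\le1$, the negative part of $\sum_jv_j$ tends to zero in probability. By (5.4), it also tends to zero in $L^1$. Thus $\sigma_n^2=(\sum_jv_j)^+$ is uniformly integrable and satisfies (2.2). Lemma 5.2 gives $\|\hat\sigma^2_{n,H}-E_\Pi\hat\sigma^2_{n,H}\|_1\to0$, and (2.3) follows from (5.3).

(ii) Let $R\to\infty$ in the definition of $\tau_{n,j}(H)$. This shows that $\tau_n(H)$ is at most the double sum in (2.4), so (i) applies. By Lemma 5.3, $\|E_\Pi S_n^2-E_\Pi\hat\sigma^2_{n,H}\|_1$ is at most twice that sum. With (2.3), we obtain $\|E_\Pi S_n^2-\sigma_n^2\|_1\to0$.

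(iii) Since $\sum_j|a_ja_{j+s}|\le\sum_ja_j^2$, condition (2.4) holds. It remains to show that $\gamma(h)\to0$.

Let $Z$ be the $L^2$ limit of $E[X_0\mid\mathcal F_{V_0^h}]$. As $\beta_s\to0$, we have $E|X_sZ|\to0$ for $s<0$, $|s|\to\infty$. Average over $s\in\{-r,\dots,-1\}^m$. The mean ergodic theorem gives $E[|Z|W]=0$, where $W=E[\,|X_0|\mid\mathcal I]$. So $Z=0$ on $\{W>0\}$, while $X_0=0$ on $\{W=0\}$. Hence $EZ^2=E[ZX_0]=0$. ∎

The next lemma combines the covariance bound of [7, Proposition 1] with Hardy's inequality. We include a direct proof.

**Lemma 5.4.** *Let $X\in\mathcal C(\delta,\vartheta)$. There are $C\ge1$ and a non-decreasing sequence $b\ge0$ with $\|b\|<\infty$ such that $\gamma(h)\le C\vartheta_h$, and $\beta_s\le C\vartheta_hb_h$ whenever $\lfloor|s|\rfloor=h$.*

*Proof.* Choosing $F$ as a sign in Definition 2.1 gives $\|E[G(X_0)\mid\mathcal F_\Gamma]-EG(X_0)\|_1\le\theta(h)$. Let $G$ approach the identity and let $\Gamma$ increase. Then $\gamma(h)\le\theta(h)\le C\vartheta_h$, as in [5, Lemma 5.1].

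Let $Q$ be the non-increasing rearrangement of $|X_0|$. Define $g(\int_0^xQ)=Q(x)$ for $0<x<P(X_0\ne0)$, and $g=0$ on $[\|X_0\|_1,\infty)$. Then $g$ is non-increasing and $\int g^{1+\delta}=E|X_0|^{2+\delta}$.

If $\gamma(h)=0$, then $\beta_s=0$. Otherwise write $\gamma(h)=\int_0^xQ$ and put $A=Q(x)$. Since $X_s$ is $\mathcal F_{V_0^h}$-measurable, the Hardy–Littlewood rearrangement inequality gives

$$\beta_s\le A\gamma(h)+E\big[(|X_s|-A)^+|X_0|\big]\le A\gamma(h)+\int_0^x(Q-A)Q=\int_0^{\gamma(h)}g\le C\int_0^{\vartheta_h}g.$$

Take $b_h=\vartheta_h^{-1}\int_0^{\vartheta_h}g$. This sequence is non-decreasing, and Hardy's inequality yields

$$\|b\|^{1+\delta}\le\int_0^\infty\Big(\frac1y\int_0^yg\Big)^{1+\delta}dy\le q^{1+\delta}E|X_0|^{2+\delta}.\qquad∎$$

**Proof of Theorem 2.4(i).** Take $C$ and $b$ from Lemma 5.4, and fix $n$, $j$ and $H$. The sequence $y_h=b_hM_{n,j}(h)$ is non-decreasing. Write $\vartheta_r=\sum_{h\ge r}\Delta_h$ and exchange the order of summation. For $R>H$ this gives

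$$\sum_{k\in V_j^H\setminus V_j^R}|a_k|\beta_{k-j}\le C\sum_{h\ge H}\Delta_h\,y_{\min\{h,R-1\}}. \tag{5.8}$$

Let $R$ be the first integer $h\ge H$ with $y_h>1$. Then the left side of (5.8), which is empty if $R=H$, is at most $C\sum_{h\ge H}\Delta_h\min\{1,y_h\}$. The same bound holds for $\gamma(R)\le C\sum_{h\ge R}\Delta_h$. If there is no such integer, we let $R\to\infty$ instead. In both cases

$$\tau_{n,j}(H)\le2C\sum_{h\ge H}\Delta_h\min\{1,y_h\}.$$

Multiplying by $|a_j|$ and summing, we obtain for every $\lambda>0$

$$\tau_n(H)\le2C\sum_{h\ge H}\Delta_hG_{n,h}(b_h)\le2C\Big(K_n(\lambda)+\lambda\sum_{h\ge H}\Delta_hb_h^{1+\delta}\Big).$$

Let $n$, $H$ and $\lambda$ tend to infinity in this order, and apply Theorem 2.5(i). ∎

**Proof of Proposition 2.6.** (i) We use the argument of Blum and Hanson [2] with the net from the proof of Lemma 5.2. Up to an $L^1$ error $2\epsilon N_n(H)$,

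$$\hat\sigma^2_{n,H}-E\hat\sigma^2_{n,H}=\sum_{l=1}^p\sum_zc_{l,z}(Y^l-EY^l)\circ T^z.$$

The coefficients are now non-random, $\sum_z|c_{l,z}|$ is bounded, and $\max_z|c_{l,z}|\to0$. Consider the variance of an inner sum. By mixing, the pairs with $|z-z'|>r$ contribute arbitrarily little for large $r$. For fixed $r$, the other pairs contribute $o(1)$. With (2.3), we conclude that $\|\sigma_n^2-E\sigma_n^2\|_1\to0$.

(ii) The sets $D_n$ form a Følner sequence. By the mean ergodic theorem, $\hat\sigma^2_{n,H}\to\sum_{|k|<H}E[X_0X_k\mid\mathcal I]$ in $L^1$. By (2.3), these sums form a Cauchy sequence in $L^1$, and $\sigma_n^2$ converges to their limit.

(iii) By (2.3), $\|\hat\sigma^2_{n,H_n}-\sigma_n^2\|_1\to0$ if $H_n\to\infty$ slowly enough. Every subsequence has a further subsequence along which $(S_n,\sigma_n)\to(\varepsilon\sigma,\sigma)$ in law, with $\sigma>0$ almost surely. The continuous mapping theorem finishes the proof. ∎

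### 5.2 Proofs of Section 3.2 and of the converse statements

In this section the weights are non-negative. We write $a_n(Q)=\sum_{j\in Q}a_{n,j}$ and $\chi(y)=e^{-y}-1+y$. On $(0,\infty)$, the function $\chi$ is convex and increasing, $\chi(y)/y^2$ is decreasing, and

$$\tfrac13\,y\min\{1,y\}\le\chi(y)\le y\min\{1,y\}.$$

**Lemma 5.5.** *Let $x>0$, and let $\mathcal Q$ be a grid of half-open cubes of side $\ell$. Then*

$$G_{n,h}(x)\le\frac{3^{m+1}}x\sum_{Q\in\mathcal Q}\chi(xa_n(Q))\quad\text{if }\ell\ge h+1,$$

$$G_{n,h}(x)\ge\frac1x\sum_{Q\in\mathcal Q}\chi(xa_n(Q))\quad\text{if }\ell\le h+1.$$

*Proof.* If $\ell\le h+1$ and $j\in Q$, then $M_{n,j}(h)\ge a_n(Q)$. This gives the second inequality.

If $\ell\ge h+1$ and $j\in Q$, then $M_{n,j}(h)\le\sum_{Q'\sim Q}a_n(Q')$, where $Q'$ runs over the $3^m$ cubes equal or adjacent to $Q$. The function $F(y)=\min\{1,xy\}$ is subadditive. It is also non-decreasing, so $yF(y')+y'F(y)\le yF(y)+y'F(y')$. Therefore

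$$G_{n,h}(x)\le\sum_Q\sum_{Q'\sim Q}a_n(Q)F(a_n(Q'))\le3^m\sum_Qa_n(Q)F(a_n(Q)),$$

and the first inequality follows. ∎

**Proof of Proposition 3.2.** The variable $X_0^b$ is centred compound Poisson, and its Lévy measure puts mass $\Delta_h/b_h$ at $b_h$ for each $h$. The moment of order $2+\delta$ of this measure is $\|b\|^{1+\delta}$, so $E|X_0^b|^{2+\delta}<\infty$.

Let $X_0'$ be the part of $X_0^b$ coming from the indices $h<r$. A cube of side $h+1\le r$ that contains $0$ contains no $s$ with $|s|\ge r$. Hence $X_0'$ is independent of $(X_s^b)_{|s|\ge r}$, and

$$\theta(r)\le2E|X_0^b-X_0'|\le4\sum_{h\ge r}\Delta_h=4\vartheta_r.$$

So $X^b\in\mathcal C(\delta,\vartheta)$.

For $u>0$, the Laplace functional of a Poisson measure gives

$$\psi_n(u):=\log Ee^{-uS_n}=\sum_h\frac{\Delta_h}{b_h(h+1)^m}\int_{\mathbb R^m}\chi\big(ub_h\,a_n(s+[0,h+1)^m)\big)\,ds.$$

Each integral, divided by $(h+1)^m$, is the average of the sum in Lemma 5.5 over the translates of a grid of side $h+1$. Therefore

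$$\psi_n(u)\ge3^{-m-1}u\,\Phi_n(ub). \tag{5.9}$$

Also, $\psi_n$ is continuous and non-decreasing, $\psi_n(0)=0$, and $\psi_n(u)/u^2$ is non-increasing.

(i) Suppose that $\psi_n(1)\to\infty$ along a subsequence. Choose $u_n\in(0,1)$ with $\psi_n(u_n)=1$. Then $u_n^2\le1/\psi_n(1)\to0$, so tightness gives $e^{-u_nS_n}\to1$ in probability. But these variables have mean $\exp(1)$ and second moment at most $\exp(4)$, which is impossible. Thus $\sup_n\psi_n(1)<\infty$, and (5.9) proves (i).

(ii) Let $S_n\to S$ in law, with $S$ symmetric. By the proof of (i), $\sup_n\psi_n(u)<\infty$ for every $u>0$. So $(e^{-uS_n})_n$ is bounded in $L^2$, and

$$\psi_n(u)\to\log Ee^{-uS}=\log E\cosh(uS).$$

The limit is finite for all $u$, and hence it is $O(u^2)$ as $u\downarrow0$. By (5.9), $\limsup_n\Phi_n(ub)=O(u)$. ∎

**Proof of Theorem 2.4(ii).** The function $K_n$ is non-increasing. If (K) fails, there is thus $c>0$ with $\limsup_nK_n(\lambda)>c$ for all $\lambda$. Put $\lambda_r=c\,4^{r(1+\delta)}$. We can choose $n_1<n_2<\cdots$ and non-negative sequences $x^{(r)}$ with

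$$\Phi_{n_r}(x^{(r)})-\lambda_r\|x^{(r)}\|^{1+\delta}>c.$$

If $\|x^{(r)}\|\le4^{-r}$, let $b^{(r)}=x^{(r)}$. Otherwise let $b^{(r)}=\kappa x^{(r)}$ with $\kappa=4^{-r}/\|x^{(r)}\|<1$. In the second case, concavity gives

$$\Phi_{n_r}(b^{(r)})\ge\kappa\lambda_r\|x^{(r)}\|^{1+\delta}\ge\lambda_r\|b^{(r)}\|^{1+\delta}=c.$$

In both cases $\|b^{(r)}\|\le4^{-r}$ and $\Phi_{n_r}(b^{(r)})\ge c$. The sequence $b=1+\sum_r2^rb^{(r)}$ has finite norm, and $ub\ge b^{(r)}$ as soon as $2^{-r}\le u$. Hence

$$\liminf_{r\to\infty}\Phi_{n_r}(ub)\ge c\qquad\text{for every }u>0. \tag{5.10}$$

A subsequence of a design is again a design. By Proposition 3.2(ii), no subsequence of the sums $S_{n_r}$ of $X^b$ converges to a symmetric law. ∎

**Proof of Theorem 2.4(iii).** Keep $b$, $c$ and $n_r$ from (5.10), and fix $L\in\mathbb N$. For $k\in\mathbb N$ let $I_k=\{h:Lk\le h<L(k+1)\}$. Since $\vartheta_h=h^{-\alpha}$,

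$$\sum_{h\in I_k}\Delta_h=L^{-\alpha}\Delta_k.$$

Take a grid of side $L(k+1)$, and split each cube $Q$ into $L^m$ cubes $Q'$ of side $k+1$. By convexity, $\chi(xa_n(Q))\le L^{-m}\sum_{Q'\subset Q}\chi(L^mxa_n(Q'))$. The two parts of Lemma 5.5 then give

$$G_{n,h}(x)\le3^{m+1}G_{n,k}(L^mx),\qquad h\in I_k.$$

Let $b_k^{[L]}$ be $L^m$ times the average of $(b_h)_{h\in I_k}$ with weights $\Delta_h$. Jensen's inequality shows that $\|b^{[L]}\|<\infty$. As $G_{n,k}$ is concave,

$$\Phi_n(ub)\le C_Lu+3^{m+1}L^{-\alpha}\Phi_n(ub^{[L]}),\qquad C_L=\sup_n\sum_{h<L}\Delta_hb_hN_n(h)<\infty.$$

Choose $u_L>0$ with $C_Lu_L\le c/2$ and $u_L\|b^{[L]}\|\le2^{-L}$. The sequence $b^*=1+\sum_Lu_Lb^{[L]}$ has finite norm, and by (5.10)

$$\liminf_{r\to\infty}\Phi_{n_r}(b^*)\ge3^{-m-1}L^\alpha c/2\qquad\text{for every }L.$$

By Proposition 3.2(i), the sums of $X^{b^*}$ are not tight. ∎

### 5.3 Proofs of Section 2.4

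**Proof of Corollary 2.8.** Exchanging the order of summation shows that $\sum_h\Delta_hh^{sq}$ and $\sum_hh^{sq-1}\vartheta_h$ converge or diverge together. Note also that $q$ and $1+\delta$ are conjugate exponents.

(i) Apply Lemma 5.4 with $\vartheta_h=\theta(h)+2^{-h}$, which is a rate. Then $\gamma(h)\to0$. Letting $R\to\infty$ in (5.8), we bound the double sum in (2.4) by

$$C\sum_{h\ge H}\Delta_hb_hN_n(h)\le C'\|b\|\Big(\sum_{h\ge H}\Delta_hh^{sq}\Big)^{1/q}.$$

Theorem 2.5(ii) applies.

(ii) By the converse of Hölder's inequality, there is $b\ge1$ with $\|b\|<\infty$ and $\sum_h\Delta_hb_hh^s=\infty$. For fixed $h$ and large $n$, (2.1) gives $G_{n,h}(b_h)=b_hN_n(h)$. By Fatou's lemma, $\Phi_n(b)\to\infty$. Apply Proposition 3.2(i) to an arbitrary subsequence. ∎

**Proof of Corollary 2.9.** Put $A=|D_n|^{1/2}$ and $h_n=\lfloor A^{1/\alpha}\rfloor$. We always have $G_{n,h}(x)\le\min\{A,xN_n(h)\}$. Under the additional assumption, we also have $G_{n,h}(x)\ge\min\{A,cxN_n(h)\}$. For $N>0$,

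$$\tfrac12\min\{A,(2\lambda)^{-1/\delta}N^q\}\le\sup_{x\ge0}\big\{\min\{A,xN\}-\lambda x^{1+\delta}\big\}\le\min\{A,\lambda^{-1/\delta}N^q\}.$$

For the lower bound, take $x=\min\{A/N,(N/(2\lambda))^{1/\delta}\}$. For the upper bound, note that only $x\le(N/\lambda)^{1/\delta}$ matter. So (K) follows from

$$\lim_{\epsilon\downarrow0}\limsup_n\sum_h\Delta_h\min\{A,\epsilon N_n(h)^q\}=0, \tag{5.11}$$

and is equivalent to it under the additional assumption. Since $\Delta_h$ is of order $h^{-\alpha-1}$, it remains to show that (5.11) holds if and only if $J_n=\sum_{h\le h_n}\Delta_hN_n(h)^q$ is bounded.

Suppose that $(J_n)$ is bounded, and let $L\in\mathbb N$. A grid of side $h+1$ shows that

$$N_n(Lh)\le(2L+1)^m\sum_Qa_n(Q)^2\le(2L+1)^mN_n(h).$$

Group the indices $h$ by the value of $\lceil h/L\rceil$ and use that $\Delta_h$ decreases. This gives $\sum_{h\le Lh_n}\Delta_hN_n(h)^q\le C_LJ_n$. The sum in (5.11) is therefore at most

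$$\epsilon C_LJ_n+A(Lh_n)^{-\alpha}\le\epsilon C_LJ_n+(2/L)^\alpha,$$

and (5.11) follows.

Conversely, assume (5.11), and choose $\epsilon$ such that the sum there is less than 1 for large $n$. The terms with $h\ge h_n$ add up to at least $A^{-1}\min\{A,\epsilon N_n(h_n)^q\}$. Hence $\epsilon N_n(h_n)^q<A$. The terms with $h\le h_n$ then add up to $\epsilon J_n$, so $J_n<1/\epsilon$ for large $n$. ∎
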